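# Whitening Flows: A Short Proof That Linear SDEs Are Gaussian Flow Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear stochastic differential equation (SDE) with additive noise and a non-degenerate Gaussian initial law can be encoded by a time-dependent affine map of standard Gaussian noise. Bartosh and Naesseth (2026) proved that this map exists and is determined by its initial value. Their proof, like the shorter one that can be assembled from the diffusion and filtering literature, constructs the covariance, shows that it stays positive definite, and then recovers a suitable square root. We give a proof without these three steps. In terms of the inverse square root, the matrix condition to be met is a single polynomial differential equation. One norm inequality shows that its unique solution is global, and the form of the equation keeps that solution invertible.

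## 1 Introduction

Simulation-free methods for latent SDEs describe a process through a map that turns noise into a sample at any given time (Bartosh et al., 2025). It is then natural to ask which processes such maps can describe. For affine maps $m(t)+S(t)\varepsilon$, the main theorem of Bartosh and Naesseth (2026, Theorem 1) shows that they include all linear SDEs with additive noise and a non-degenerate Gaussian initial law.

The obstacle in proving this is that $S$ must solve an ordinary differential equation (ODE) that involves $S^{-1}$. A local solution could fail in two ways: by growing without bound or by approaching a singular matrix. Existing arguments avoid both by building $S$ from the covariance of the SDE. This requires a separate analysis of the covariance, a construction of $S$, a check that the construction works, and a uniqueness argument.

We solve for $V=S^{-1}$ instead. Its equation is polynomial, and its only nonlinear term cannot increase the norm of $V$. Existence and uniqueness then follow together from the basic theorem on ODEs. The complete proof is in Appendix A.1. Section 3 compares it with the earlier arguments, and Section 4 credits its ingredients.

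## 2 Background

### 2.1 Ordinary Differential Equations

We use two textbook facts (Teschl, 2012, Chapters 2 and 3). Solutions are understood to be $C^1$.

**(F1)** Let $F:[0,T]\times\mathbb R^n\to\mathbb R^n$ be continuous, and locally Lipschitz in $x$ uniformly in $t$. Then $\dot x=F(t,x)$, $x(0)=x_0$ has a unique maximal solution. If this solution is bounded, it is defined on all of $[0,T]$.

**(F2)** A linear ODE $\dot x=B(t)x+b(t)$ with continuous coefficients has exactly one solution on $[0,T]$ taking a prescribed value at a prescribed time.

We write $\mathrm{GL}(d)$ for the invertible $d\times d$ matrices. The norm $\|M\|=\operatorname{tr}(MM^\top)^{1/2}$ is the Frobenius norm, which satisfies $\|MN\|\le\|M\|\,\|N\|$.

### 2.2 Gaussian Flow Diffusions

Let $g:[0,T]\to\mathbb R^{d\times d'}$ and $\Sigma=gg^\top$. No rank condition is placed on $g$. Given $C^1$ functions $m:[0,T]\to\mathbb R^d$ and $S:[0,T]\to\mathrm{GL}(d)$, the *Gaussian flow diffusion* with flow map $m(t)+S(t)\varepsilon$ is

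$$
\begin{aligned}
\mathrm dZ_t&=f(t,Z_t)\,\mathrm dt+g(t)\,\mathrm dW_t,\qquad Z_0\sim\mathcal N\big(m(0),S(0)S(0)^\top\big),\\
f(t,z)&=\dot m+\Big(\dot SS^{-1}-\tfrac12\Sigma S^{-\top}S^{-1}\Big)(z-m).
\end{aligned}\tag{1}
$$

This is the definition of Bartosh and Naesseth (2026) in the case of state-independent noise, which is the case their theorem concerns. The process to be represented is

$$
\mathrm dZ_t=\big(A(t)Z_t+u(t)\big)\,\mathrm dt+g(t)\,\mathrm dW_t,\qquad Z_0\sim\mathcal N\big(m_0,S_0S_0^\top\big).\tag{2}
$$

As in their proof, two SDEs *coincide* if they have the same coefficients and the same initial law. Appendix A.3 checks that reading this as equality in law gives the same theorem.

## 3 Whitening Flows

**Representation of Linear SDEs.** We prove the theorem under its original hypotheses.

**Theorem 1** (Representation; Bartosh and Naesseth, 2026). *Suppose that $A$, $u$ and $g$ are continuous on $[0,T]$, and fix $m_0\in\mathbb R^d$ and $S_0\in\mathrm{GL}(d)$. Exactly one $C^1$ pair $(m,S):[0,T]\to\mathbb R^d\times\mathrm{GL}(d)$ starts at $(m_0,S_0)$ and makes (1) coincide with (2) (proof in Appendix A.1).*

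**The Whitening Equation.** The matrix $V=S^{-1}$ maps a state back to its noise, $\varepsilon=V(z-m)$, so we call it the *whitening matrix*. In terms of $m$ and $V$, equality of the two drifts reads

$$
\dot m=Am+u,\qquad \dot V=-V\Big(A+\tfrac12\Sigma V^\top V\Big).\tag{3}
$$

The proof uses three features of the second equation. It is polynomial, which gives a unique local solution. Its cubic term cannot increase $\|V\|$, which makes the solution global. Its right-hand side has $V$ as a left factor, which keeps the solution invertible.

Only the second feature depends on the sign of $\Sigma$, and every proof must use that sign somewhere. Indeed, take $d=1$, $A=0$, $S_0=1$ and replace $\Sigma$ by $-1$. The solution $V(t)=(1-t)^{-1/2}$ then ends at $t=1$.

**Covariance and Gauge.** The original proof also yields a formula for the *gauge*, the generator of the orthogonal factor of $S$. Bartosh and Naesseth (2026) use it in proving their Corollary 4. It can be read off once Theorem 1 is known, so nothing is lost by replacing their proof.

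**Corollary 2** (Covariance and Gauge). *With $S$ as in Theorem 1, the matrix $P=SS^\top$ is positive definite and solves*

$$
\dot P=AP+PA^\top+\Sigma,\qquad P(0)=S_0S_0^\top.\tag{4}
$$

*Let $L$ be the Cholesky factor of $P$. Then $O=L^{-1}S$ is orthogonal, and the gauge $\Omega=\dot OO^\top$ is skew-symmetric and equals $L^{-1}\big(AL+\tfrac12\Sigma L^{-\top}-\dot L\big)$ (proof in Appendix A.2).*

**Relation to Earlier Proofs.** Bartosh and Naesseth (2026) argue in the opposite direction. They solve (4) and deduce $P\succ0$ from

$$
P(t)=\Phi(t,0)P(0)\Phi(t,0)^\top+\int_0^t\Phi(t,s)\Sigma(s)\Phi(t,s)^\top\,\mathrm ds,\tag{5}
$$

where $\Phi$ is the transition matrix of $A$. They then differentiate the Cholesky factor, define $\Omega$, check that it is skew-symmetric, and solve an ODE for $O$. Finally, they verify that $S=LO$ works and prove uniqueness.

The shortest alternative we know comes from Zhang et al. (2023, Section 4.1) and Taghvaei and Mehta (2016, Remark 2). We call it the *covariance route*. Completed to a proof of Theorem 1, it also begins with (4) and (5). It then sets $K=A+\frac12\Sigma P^{-1}$ and solves $\dot S=KS$. Both $SS^\top$ and $P$ solve $\dot X=KX+XK^\top$, so they agree, and $S$ gives the required drift. For uniqueness, one checks that any other solution $\tilde S$ satisfies $\tilde S\tilde S^\top=P$ and hence solves the same linear ODE.

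Table 1 lists what each argument needs. The covariance route has the merit of using only linear ODEs. Ours uses (F1) and one inequality, and in exchange works directly on an equation equivalent to the claim.

*Table 1: Ingredients of the three proofs. The equation for the mean is common to all and is omitted.*

| | Bartosh and Naesseth | Covariance route | This paper |
|---|---|---|---|
| Auxiliary matrix functions | $\Phi,P,L,\Omega,O$ | $\Phi,P,K$ | $V=S^{-1}$ |
| Matrix ODEs solved for | $\Phi,P,O$ | $\Phi,P,S$ | $V$ |
| Use of $\Sigma\succeq0$ | integral formula (5) | integral formula (5) | one norm inequality |
| Checks on the construction | $\Omega^\top=-\Omega$, $OO^\top=I$, drift of $LO$ | $SS^\top=P$, by a further ODE | $V$ is invertible |
| Uniqueness | separate step | separate step | comes with existence |

## 4 Related Work

**Linear Probability Flows.** The flow map of Theorem 1 solves the probability flow ODE (Song et al., 2021) of (2). Zhang et al. (2023) give the equation $\dot S=KS$ and the identity $SS^\top=P$, and use them to accelerate diffusion samplers. Taghvaei and Mehta (2016) obtain such dynamics, together with their skew-symmetric freedom, for deterministic particle filters. Smith et al. (2026, Proposition 2) characterize the affine drifts with given Gaussian marginals. Boffi and Vanden-Eijnden (2023) propagate the score along the probability flow, where for (2) it equals $-V^\top\varepsilon$.

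**Square Roots and Inverse Covariances.** The ingredients of our proof are classical. Propagating a square root of the covariance, or of its inverse, is the basis of square-root filtering (Andrews, 1968; Kaminski et al., 1971; Morf et al., 1978), and we do not claim (3) as new. Since $\|V\|^2=\operatorname{tr}P^{-1}$, our inequality is a square-root form of the argument that a filter covariance stays positive definite because its inverse cannot blow up (Liptser and Shiryaev, 2001, Chapter 12; Andreou and Chen, 2024). Reading a nonlinear matrix equation as a linear one, in order to show that it preserves rank, is also a standard device (Helmke and Moore, 1994). Our contribution is to observe that these tools, applied to $V$, prove Theorem 1 outright and make the construction through the covariance unnecessary.

## 5 Conclusion

We reduced the representation of linear SDEs by Gaussian flow diffusions to one polynomial ODE and one norm inequality. The proof gives existence and uniqueness for all continuous coefficients, including degenerate noise. The covariance equation and the gauge formula, on which the original proof is built, follow as consequences.

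## A Proofs for Section 3

Appendix A.1 proves Theorem 1 from (F1) and (F2). It does not depend on the two subsections that follow it.

### A.1 Proof of Theorem 1

We rewrite the claim as the initial value problem (3), solve that problem, and check that its solution is invertible.

*Proof.*

*Step 1: change of variable.* Put $V=S^{-1}$, and note that $V$ is a $C^1$ path in $\mathrm{GL}(d)$ exactly when $S$ is. Differentiating $SV=I$ gives $\dot SS^{-1}=-V^{-1}\dot V$, so

$$
f(t,z)=\dot m-\Big(V^{-1}\dot V+\tfrac12\Sigma V^\top V\Big)(z-m).
$$

This affine map equals $Az+u$ if and only if the two have the same value at $z=m$ and the same linear part. These conditions are the two equations (3). The diffusion coefficients and initial laws of (1) and (2) agree by assumption. By (F2), the first equation has a unique solution with $m(0)=m_0$. It remains to show that the second, with $V(0)=S_0^{-1}$, has a unique solution on $[0,T]$, and that this solution is invertible.

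*Step 2: existence and uniqueness.* The right-hand side is a polynomial in $V\in\mathbb R^{d\times d}$ with coefficients continuous in $t$, so (F1) gives a unique maximal solution. With $a=\max_t\|A(t)\|$ and $\Sigma=gg^\top$, the Cauchy–Schwarz inequality gives

$$
\frac{\mathrm d}{\mathrm dt}\|V\|^2=2\operatorname{tr}\big(V^\top\dot V\big)=-2\operatorname{tr}\big(V^\top VA\big)-\big\|V^\top Vg\big\|^2\le 2a\|V\|^2 .
$$

Hence $e^{-2at}\|V(t)\|^2$ is nonincreasing. The solution is therefore bounded, and by (F1) it is defined on all of $[0,T]$.

*Step 3: invertibility.* Suppose that $x^\top V(\tau)=0$ for some $x\in\mathbb R^d$ and $\tau\in[0,T]$. The row vector $y=x^\top V$ solves $\dot y=-y\,\big(A+\frac12\Sigma V^\top V\big)$. Since $V$ is now a fixed continuous function, this is a linear ODE for $y$, and $y(\tau)=0$ forces $y\equiv0$ by (F2). At $t=0$ this says $x^\top S_0^{-1}=0$, so $x=0$. ∎

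### A.2 Proof of Corollary 2

*Proof.* Equality of the linear parts of the two drifts says that $\dot SS^{-1}=A+\frac12\Sigma P^{-1}$, where $P=SS^\top$ is positive definite because $S$ is invertible. Multiplying by $P$ on the right gives $\dot SS^\top=AP+\frac12\Sigma$, and adding the transpose gives (4).

The Cholesky factor depends smoothly on a positive definite matrix, so $L$ and $O$ are $C^1$. We have $OO^\top=L^{-1}PL^{-\top}=I$, and differentiating gives $\Omega+\Omega^\top=0$. Finally, $S=LO$ yields

$$
\dot LL^{-1}+L\Omega L^{-1}=\dot SS^{-1}=A+\tfrac12\Sigma L^{-\top}L^{-1}.
$$

Solving for $\Omega$ gives the stated formula. ∎

### A.3 Equality in Law

We check that uniqueness in Theorem 1 persists if (1) is only required to have the same law as (2). Both are linear SDEs with continuous coefficients, so their solutions are continuous in $L^2$. For either one, with drift $b$, the noise increment after time $t$ is centered and independent of $Z_t$. Hence, for $t<T$,

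$$
b(t,Z_t)=\lim_{h\downarrow0}\frac1h\,\mathbb E\big[Z_{t+h}-Z_t\mid Z_t\big]\quad\text{in }L^2 .
$$

If the laws agree, the two drifts at time $t$ therefore agree almost everywhere under the law of $Z_t$. For (2), this law is Gaussian with covariance solving (4) (Särkkä and Solin, 2019, Chapter 6). By Corollary 2 and (F2), it is non-degenerate. The two affine drifts thus agree for every $z$ and every $t<T$, and by continuity at $t=T$ as well. So the SDEs coincide in the sense of Section 2.2, and Theorem 1 applies.
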